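# Hardness of Approximating M-Stationary Points of Mathematical Programs with Nonpolyhedral Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complementarity constraints, Lin and Fukushima gave conditions under which their simplex relaxation has C-stationary or M-stationary limits. We ask what remains true when the nonnegative orthant is replaced by another closed convex set and their linear independence assumption is kept. A relaxation by finitely many test points still has limits of C-stationary type. In contrast, we prove that it is NP-hard to come near an approximately M-stationary point at an inverse polynomial accuracy. This holds even when the objective is a squared distance and the lower level is the projection onto a set that depends only on the dimension and is defined by bounds and two strongly convex quadratic inequalities. For these problems, every necessary optimality condition that implies M-stationarity is coNP-hard to check. With one quadratic inequality and a Slater point, such a condition can be checked in polynomial time. For general convex sets, NP-hardness holds at a fixed accuracy, and the worst-case number of projections needed in dimension $m$ is $2^{\Theta(m)}$, even for randomized methods.

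**Key Words.** Mathematical programs with equilibrium constraints, variational inequalities, relaxation methods, M-stationarity, C-stationarity, NP-hardness, oracle complexity.

## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC), some variables must solve a variational inequality in which the others act as parameters (Ref. 1). We consider the problem

$$\min\quad f(x,y), \tag{1a}$$
$$\text{s.t.}\quad y\in K,\qquad (v-y)^TF(x,y)\ge0,\quad\forall v\in K, \tag{1b}$$

where $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$ are continuously differentiable and $K\subseteq R^m$ is nonempty, closed, and convex. We denote the feasible set by $\mathscr F$, the transposed Jacobian of $F$ by $\nabla F$, and the Euclidean projection onto $K$ by $\Pi_K$. We use the following assumption.

**(A)** The matrix $\nabla_xF(x,y)$ has rank $m$.

For $K=R^m_+$, Lin and Fukushima (Ref. 2) relaxed (1b) by testing it only at the vertices of an expanding simplex. In the absence of other constraints, their linear independence assumption is exactly (A). They proved that a limit of stationary points at which (A) holds and $F\neq0$ is C-stationary. It is M-stationary if, in addition, the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces. Scholtes (Ref. 3) and Kanzow and Schwartz (Ref. 4) obtained M-stationary limits from relaxations that treat the complementarity pairs separately.

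Testing a variational inequality at finitely many points makes sense for every convex set. So does M-stationarity, which is a standard necessary optimality condition for (1); see Refs. 5–6. Let $N_S$ be the limiting normal cone to a closed set $S$, and let $\Gamma$ be the graph of $N_K$. A feasible point is *$\epsilon$-M-stationary* if there exist $p,q\in R^m$ with

$$\|\nabla f(x,y)+\nabla F(x,y)p+(0,q)\|\le\epsilon,\qquad (q,-p)\in N_\Gamma(y,-F(x,y)). \tag{2}$$

It is M-stationary if this holds with $\epsilon=0$. We call $\hat x$ an *$\epsilon$-solution* if $\|\hat x-x\|\le\epsilon$ for some $\epsilon$-M-stationary point $(x,y)$. This is a weak requirement, since neither that point nor its multipliers have to be produced.

It is natural to ask whether the approach of Ref. 2, or any other, can find $\epsilon$-solutions efficiently whenever (A) holds and $K$ is a tractable convex set. We show that the answer is negative, already for

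$$\min\quad \tfrac12\|x-a\|^2+\tfrac12\|y-b\|^2,\qquad\text{s.t.}\quad y=\Pi_K(x). \tag{3}$$

This is problem (1) with $F(x,y)=y-x$. The lower level is strongly monotone, (A) holds everywhere, and an M-stationary point exists. Our main results are as follows.

- For an explicit sequence of convex bodies, each defined by bounds and two strongly convex quadratic inequalities, finding an $\epsilon$-solution of (3) with $\epsilon=10^{-8}m^{-2}$ is NP-hard (Theorem 4.1).
- For these sets, every necessary optimality condition that implies M-stationarity is coNP-hard to check. With linear constraints, one convex quadratic constraint, and a Slater point, B-stationarity is such a condition and can be checked in polynomial time (Corollary 4.1 and Theorem 4.2).
- For epigraphs of efficiently computable strongly convex functions with Lipschitz gradients, NP-hardness holds at a fixed accuracy. If the set is accessed through projections, exponentially many projections are necessary (Theorem 4.3).

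Gfrerer and Outrata (Ref. 7) studied formulas for $N_\Gamma$ when the inequalities describing $K$ are degenerate. Corollary 4.1 limits how efficiently an exact formula can be evaluated in general. Jia et al. (Ref. 8) reach M-stationary points when one can project onto the nonconvex constraint set, here $\Gamma$. Bai, Zeng, and Zhang (Ref. 9) obtain C- and M-stationarity for the KKT reformulation of a bilevel program, and Kornowski et al. (Ref. 10) obtain polynomial bounds for Goldstein stationarity under linear lower-level constraints. These last guarantees differ from (2).

Earlier hardness results concern checking or finding local minimizers (Refs. 11–13), or testing stationarity of piecewise affine functions (Ref. 14). They do not show that stationary points are hard to find, and we know of no earlier NP-hardness result for finding an M-stationary point under (A). The closest predecessor of our oracle bound is that of Kornowski and Shamir (Ref. 15), for near-stationarity of general Lipschitz functions. We borrow from it the idea of hiding a narrow region of descent. Encoding a combinatorial problem in a quadratic form on an orthant is a classical device (Ref. 11), and we use error-correcting codes to obtain a constant Euclidean gap, as in Ref. 16.

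Section 2 extends the first-order analysis of Ref. 2 to general convex sets. Section 3 reduces the study of (3) to that of a linear function on a cone. Section 4 contains the main theorems, and Section 5 discusses their scope.

## 2. Relaxed Problem and Its Limiting Behavior

Let $t_k\downarrow0$, and let $V_k\subseteq K$ be finite sets whose convex hulls $\Omega_k$ satisfy

$$\sup\{\operatorname{dist}(v,\Omega_k):v\in K,\ \|v\|\le R\}=o(t_k)\qquad\text{for every large }R. \tag{4}$$

Consider the relaxed problem

$$\min\ f(x,y),\qquad\text{s.t.}\quad y\in K,\quad (v-y)^TF(x,y)\ge-t_k,\quad v\in V_k. \tag{5}$$

The tolerance $t_k$ takes the place of the inward shift of the simplex in Ref. 2. A feasible point of (5) is stationary if there are $\xi\in N_K(y)$ and multipliers $\lambda_v\ge0$, vanishing for the inactive constraints, such that

$$\nabla f(x,y)+\nabla F(x,y)p+(0,q)=0, \tag{6}$$

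where

$$\rho=\sum_v\lambda_v,\qquad p=\sum_v\lambda_v(y-v),\qquad q=\rho F(x,y)+\xi.$$

**Theorem 2.1.** Let stationary points $(x^k,y^k)$ of (5) converge to a point $(\bar x,\bar y)$ at which (A) holds, and put $\bar F=F(\bar x,\bar y)$. Then $(\bar x,\bar y)\in\mathscr F$, and (6) holds there with a pair

$$(\bar p,\bar q)=\lim_{j\to\infty}\rho_j(w_j-w_j'),\qquad \rho_j>0,\quad w_j,w_j'\in\Gamma,\quad w_j,w_j'\to(\bar y,-\bar F).$$

**Proof.** Feasibility follows from (4). By (A) and (6), the pairs $(p^k,q^k)$ converge to a pair $(\bar p,\bar q)$ satisfying (6) at the limit. We omit the index $k$. Complementary slackness gives $F^Tp=\rho t$.

Suppose first that $\rho\to\bar\rho<\infty$ along a subsequence. Then $\bar F^T\bar p=0$ and $\bar q-\bar\rho\bar F\in N_K(\bar y)$. For small $\tau>0$, we have $y-\tau p\in K$ by convexity. Hence both $(\bar y,-\bar F+\tau\bar q)$ and $(\bar y-\tau\bar p,-\bar F)$ belong to $\Gamma$. Their difference is $\tau(\bar p,\bar q)$, and we let $\tau\downarrow0$.

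Suppose next that $\rho\to\infty$. Since $\xi^Tp\ge0$, we have $p^Tq\ge\rho^2t$, so $\rho^2t$ is bounded. The point $v=y-p/\rho$ minimizes $F^Tv$ over $\Omega_k$ and tends to $\bar y$. Put $v'=\Pi_K(v-F)$. The projection inequality and (4) give

$$\|v-v'\|^2\le F^T(v-v')\le\|F\|\operatorname{dist}(v',\Omega_k)=o(t).$$

Thus $\rho(v-v')\to0$. The points $(y,\xi/\rho)$ and $(v',v-F-v')$ lie in $\Gamma$ and tend to $(\bar y,-\bar F)$. Their difference, multiplied by $\rho$, tends to $(\bar p,\bar q)$. □

For $K=R^m_+$, the conclusion gives $\bar p_i=0$ if $\bar F_i>0$, $\bar q_i=0$ if $\bar y_i>0$, and $\bar p_i\bar q_i\ge0$ for all $i$. This is C-stationarity. The rest of the paper concerns the cost of going on to M-stationarity.

## 3. Some Properties of the Model Problem

Under (A), the map $(x,y)\mapsto(y,-F(x,y))$ has a surjective derivative. By the change-of-variables rule for normal cones (Ref. 17, Exercise 6.7), condition (2) is then equivalent to

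$$\mu(x,y):=\operatorname{dist}\bigl(-\nabla f(x,y),N_{\mathscr F}(x,y)\bigr)\le\epsilon.$$

In particular, every local minimizer is M-stationary. The *slope* of a function $\varphi$ on a set $S$ at $w\in S$ is

$$\limsup_{w'\to w,\ w'\in S\setminus\{w\}}\frac{\max\{\varphi(w)-\varphi(w'),0\}}{\|w-w'\|}.$$

**Lemma 3.1.** Let $U$ be relatively open in $\mathscr F$, and let $\eta:U\to R$ be continuous. If the slope of $f$ on $\mathscr F$ is at least $\eta(w)$ at every $w\in U$, then $\mu\ge\eta$ on $U$.

**Proof.** If $\xi$ is a regular normal to $\mathscr F$ at $w\in U$, then for $w'\in\mathscr F$,

$$(\nabla f(w)+\xi)^T(w-w')\ge f(w)-f(w')-o(\|w-w'\|).$$

Hence $\|\nabla f(w)+\xi\|\ge\eta(w)$. Every limiting normal is a limit of regular normals at nearby points, so the inequality extends to limiting normals. □

From now on, we consider problem (3). Given $x^0$ with $\Pi_K(x^0)=0$, we write $r=\|x-x^0\|$.

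**Lemma 3.2.** Suppose that $\Pi_K(x^0)=0$ and $\|a-x^0\|+\|b\|\le1/100$. Then every feasible point with $\mu(x,y)\le1/100$ satisfies $r<1/20$.

**Proof.** Let $\Delta=x-x^0\neq0$, $x_t=x-t\Delta$, $y_t=\Pi_K(x_t)$, and $d_t=(y-y_t)/t$. Since $\Pi_K$ is firmly nonexpansive, both $y$ and $d_t$ lie in the ball with center $\Delta/2$ and radius $r/2$. Therefore

$$\|d_t\|\le r,\qquad y^Td_t\ge-\|y-d_t\|^2/4\ge-r^2/4.$$

It follows that

$$f(x,y)-f(x_t,y_t)=t\bigl[(x-a)^T\Delta+(y-b)^Td_t\bigr]+O(t^2)\ge tr\Bigl(\frac{3r}4-\frac1{100}\Bigr)+O(t^2).$$

The two points are at most $\sqrt2\,tr$ apart. Lemma 3.1 gives $\sqrt2\,\mu\ge3r/4-1/100$, which proves the assertion. □

Now let $g:R^d\to[0,+\infty]$ be closed and convex, with $g(0)=0$ and $g(tz)=t^2g(z)$ for $t>0$. The set

$$G=\{(z,\nu):\nu\in\partial g(z)\}$$

is a cone. For $(z,\nu)\in G$, the function $t\mapsto t^2g(z)-tz^T\nu$ is minimized at $t=1$, so $z^T\nu=2g(z)\ge0$. Given a linear function

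$$\ell(z,\nu)=\alpha^Tz+\beta^T\nu,\qquad\|\alpha\|+\|\beta\|\le1/200,$$

we define an instance of (3) in $R^{d+1}$ by

$$K=\operatorname{epi}g,\qquad x^0=(0,-1),\qquad a=x^0-(\beta,0),\qquad b=(\beta-\alpha,0). \tag{7}$$

It satisfies the assumptions of Lemma 3.2.

**Lemma 3.3.** Let $0\le\epsilon\le1/100$, and let $(x,y)$ be $\epsilon$-M-stationary for the instance (7).

(a) If $\ell\ge0$ on $G$, then $r\le12\epsilon$.

(b) If the slope of $\ell$ on $G$ is at least $200\epsilon$ at every point of $G$, then $r\ge19\epsilon$.

**Proof.** By Lemma 3.2, it suffices to estimate $\mu$ on the relatively open set where $r<1/10$. Take any feasible point in this set. Firm nonexpansiveness gives

$$\|y\|^2+\|x-y-x^0\|^2\le r^2. \tag{8}$$

Thus the last component of $x-y\in N_K(y)$ is $-(1+h)$ with $|h|\le r$. Consequently, for some $(z,\nu)\in G$,

$$y=(z,z^T\nu/2),\qquad x-y=(1+h)(\nu,-1).$$

Conversely, these formulas give a feasible point for every $\omega=(z,\nu,h)\in G\times(-1,\infty)$. They can be written as $(x-x^0,y)=\Phi(\omega):=L\omega+B(\omega)$, where

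$$L\omega=(z+\nu,\,-h,\,z,\,0),\qquad B(\omega)=(h\nu,\,z^T\nu/2,\,0,\,z^T\nu/2).$$

By (8), $\|\omega\|\le2r<1/5$. We have $\|L\|\le\sqrt3$ and $\|B'(\omega)\|\le\sqrt{3/2}\,\|\omega\|$, so $\Phi$ is 2-Lipschitz on the ball of radius $1/5$. In particular, $r\le2\|\omega\|$. Substituting (7) gives

$$f(x,y)=\text{const}+\tfrac12\|\Phi(\omega)\|^2+\ell(z,\nu)+h\beta^T\nu. \tag{9}$$

(a) The points $t\omega$, $0<t\le1$, also give feasible points. Since $z^T\nu\ge0$, we have $\|L\omega\|\ge\|\omega\|$, while $\|B(\omega)\|\le\|\omega\|^2\le\|\omega\|/5$. The derivative of (9) along $t\omega$ at $t=1$ is therefore

$$(L\omega+B)^T(L\omega+2B)+\ell(z,\nu)+2h\beta^T\nu\ \ge\ \Bigl(\frac25-\frac1{200}\Bigr)\|\omega\|^2\ \ge\ \frac{\|\omega\|^2}3.$$

Decreasing $t$ shows that the slope of $f$ on $\mathscr F$ is at least $\|\omega\|/6\ge r/12$. By Lemma 3.1, $\mu\ge r/12$.

(b) Keep $h$ fixed and move $(z,\nu)$ in $G$. The terms of (9) other than $\ell$ have a gradient of norm at most $5\|\omega\|\le10r$. Hence the slope of $f$ on $\mathscr F$ is at least $(200\epsilon-10r)/2$, and so is $\mu$. If $\mu\le\epsilon$, then $r\ge19\epsilon$. □

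Part (b) requires descent at every point of $G$. A descent direction at the origin alone would exclude local optimality, but would not exclude M-stationarity.

## 4. Complexity Results

### 4.1. Two Quadratic Constraints

We now let $n$ denote the size of a Boolean formula. A *formula of size $n$* has $n$ variables and $n$ clauses, each containing three distinct literals. Satisfiability of such formulas is NP-complete, because clauses may be repeated and unused variables added. The literals are numbered $\pm1,\dots,\pm n$, with $-j$ the negation of $j$. We write $e$ for a vector of ones.

For $u=(u_{ij})\in R^{2n^2}$, where $i$ ranges over clauses and $j$ over literals, put

$$\sigma_i=\sum_ju_{ij},\qquad\pi_j=\sum_iu_{ij},\qquad\sigma=\sum_i\sigma_i.$$

For $z=(u,s)$ with $s\in R$, define

$$P(u)=\sum_{i=1}^n(n\sigma_i-\sigma)^2+\sum_{j=1}^n\pi_j\pi_{-j},\qquad c(z)=P(u)-s\sigma,\qquad\kappa=16n^3.$$

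By the Cauchy–Schwarz inequality, the three terms of $c$ are bounded in absolute value by $2n^3\|z\|^2$, $(n/2)\|z\|^2$, and $n\|z\|^2$. Hence

$$|c(z)|\le\kappa\|z\|^2/4,\qquad\|\nabla c(z)\|\le\kappa\|z\|/2. \tag{10}$$

The functions

$$Q_0(z)=\|z\|^2/2,\qquad Q_1(z)=\|z\|^2/2+c(z)/\kappa$$

therefore have Hessians with eigenvalues in $[1/2,3/2]$. With $m=2n^2+2$, let

$$K_n=\{(z,z_0)\in R^m:\ z\ge0,\ \ z_0\le1,\ \ Q_0(z)\le z_0,\ \ Q_1(z)\le z_0\}.$$

This set is compact and convex, has a Slater point, and depends only on $n$.

**Theorem 4.1.** Let $\epsilon=10^{-8}m^{-2}$. From a formula of size $n$, one can compute in polynomial time rational vectors $a,b,x^0\in R^m$, with $\Pi_{K_n}(x^0)=0$ and $\|a-x^0\|+\|b\|\le1/100$, such that problem (3) with $K=K_n$ has the following properties.

(a) If the formula is unsatisfiable, then $(x^0,0)$ is the unique global minimizer, and every $\epsilon$-solution satisfies $\|\hat x-x^0\|\le14\epsilon$.

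(b) If the formula is satisfiable, then every $\epsilon$-solution satisfies $\|\hat x-x^0\|\ge18\epsilon$.

Consequently, finding an $\epsilon$-solution is NP-hard.

We prepare the proof with two lemmas. Fix a formula, and let $J$ be the set of the $3n$ pairs $(i,j)$ such that literal $j$ occurs in clause $i$. In both lemmas, $u$ ranges over $R^J$, its other components being zero. Put $C=36n^4$.

**Lemma 4.1.** Suppose that $u\ge0$, $\sigma(u)=1$, and $P(u)\le1/C$. Then the formula is satisfiable, and there is $u^*\in R^J$ with

$$u^*\ge0,\qquad\sigma(u^*)=1,\qquad\nabla P(u)^T(u^*-u)\le-P(u)/2.$$

**Proof.** Every term of $P(u)$ is nonnegative. Of each two opposite literals, declare true the one with the larger $\pi_j$, breaking ties arbitrarily. A false literal $j$ satisfies $\pi_j^2\le\pi_j\pi_{-j}\le1/C$, so the total mass on false literals is at most $1/(6n)$. Also $|n\sigma_i-1|\le1/6$, so $\sigma_i\ge5/(6n)$. Each clause thus carries mass at least $2/(3n)$ on true literals and is satisfied.

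To obtain $u^*$, delete the mass on false literals and rescale each clause to have mass $1/n$. All scaling factors are at most $3/2$. Each form $n\sigma_i-\sigma$ vanishes at $u^*$, so the derivative of its square in the direction $u^*-u$ is $-2(n\sigma_i-\sigma)^2$. If $j$ is true, the derivative of $\pi_j\pi_{-j}$ is

$$(\pi_j^*-\pi_j)\pi_{-j}-\pi_j\pi_{-j}\le-\pi_j\pi_{-j}/2.$$

Summing completes the proof. □

On $R^J\times R$, let $g=\max\{Q_0,Q_1\}$ for $z\ge0$, and $g=+\infty$ otherwise. The graph $G$ of $\partial g$ consists of the pairs $(z,\nu)$ with

$$\nu=z+\lambda\nabla c(z)/\kappa-w,\qquad z\ge0,\quad w\ge0,\quad w^Tz=0, \tag{11}$$

where $\lambda\in[0,1]$, with $\lambda=0$ if $c(z)<0$ and $\lambda=1$ if $c(z)>0$. Put $\zeta=(e/(2n),1)$ and

$$\ell_0(z,\nu)=Cs-\sigma/4+\kappa\zeta^T(z-\nu).$$

**Lemma 4.2.** If the formula is unsatisfiable, then $\ell_0\ge0$ on $G$. If it is satisfiable, then the slope of $\ell_0$ on $G$ is at least $1/96$ everywhere.

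**Proof.** When $u$ moves in the direction $e\in R^J$, the forms $n\sigma_i-\sigma$ stay constant, because every clause has three literals. Each $\pi_j$ grows at a rate of at most $n$. Thus $e^T\nabla_uc\le n\sigma$ for $z\ge0$. Since $\partial c/\partial s=-\sigma$, we obtain

$$-\zeta^T\nabla c(z)\ge\sigma/2,\qquad z\ge0. \tag{12}$$

At a point (11), it follows that

$$\ell_0=Cs-\sigma/4-\lambda\zeta^T\nabla c(z)+\kappa\zeta^Tw\ \ge\ Cs-\sigma/4+\lambda\sigma/2. \tag{13}$$

In particular,

$$\ell_0\ge(\sigma+s)/4\qquad\text{if }Cs\ge\sigma\text{ or }c(z)>0. \tag{14}$$

If neither alternative in (14) holds, then $\sigma>0$ and $P(u/\sigma)\le s/\sigma<1/C$, so the formula is satisfiable by Lemma 4.1. This proves the first assertion.

Now let the formula be satisfiable, and fix a point of $G$ with a representation (11).

(i) Suppose that $w\ne0$. Replacing $w$ by $(1-t)w$ keeps the point in $G$, moves it by $t\|w\|$, and decreases $\ell_0$ by $t\kappa\zeta^Tw\ge t\|w\|$. The slope is at least $1$.

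In the remaining cases $w=0$, and (10) gives $\|(z,\nu)\|\le2(\sigma+s)$.

(ii) Suppose that $z=0$, so that $\nu=0$. Choose a satisfying assignment, and let $u^*$ put mass $1/n$ on one true literal of each clause. Then $z^*=(u^*,0)$ satisfies $c(z^*)=0$, so $(tz^*,tz^*)\in G$ for $t>0$. There $\ell_0=-t/4$, and the slope is at least $1/6$.

(iii) Suppose that $z\ne0$, and that either an alternative in (14) holds or both $\lambda=0$ and $Cs\le\sigma/8$. In the latter situation, $\ell_0\le-\sigma/8$. In both situations, $|\ell_0|\ge(\sigma+s)/16$. Since $G$ is a cone, we may scale the point up or down, and the slope is at least $1/32$.

(iv) Suppose that $Cs<\sigma$, $c(z)\le0$, and $\lambda>0$. Then $c(z)=0$, and we may replace $\lambda$ by $\lambda-t$. By (10), the point moves by at most $t\|z\|/2\le t\sigma$. By (12) and (13), $\ell_0$ decreases by at least $t\sigma/2$. The slope is at least $1/2$.

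(v) It remains to treat $\lambda=0$, $c(z)\le0$, and $\sigma/8<Cs<\sigma$. The slope is invariant under scaling, so we assume $\sigma=1$. Then $P(u)\le s<1/C$. Take $u^*$ from Lemma 4.1 and put

$$z(t)=z+t(u^*-u,\,-s/4).$$

For small $t>0$, we have $z(t)\ge0$, and $\sigma$ remains equal to $1$. If $c(z)=0$, then $P(u)=s$, and the derivative of $c(z(t))$ at zero is at most $-s/2+s/4<0$. Thus $c(z(t))<0$ for small $t>0$, whether or not $c(z)=0$. Hence $(z(t),z(t))\in G$. This point is within $3t$ of $(z,\nu)=(z,z)$, and $\ell_0$ has decreased by $tCs/4\ge t/32$. The slope is at least $1/96$. □

**Proof of Theorem 4.1.** Since $\|\zeta\|\le3/2$, the norms of the two coefficient vectors of $\ell_0$ sum to at most $85n^4$. Thus

$$\ell=\ell_0/(2\cdot10^4n^4)$$

satisfies the bound required in Section 3. If the formula is satisfiable, the slope of $\ell$ on $G$ is everywhere at least $1/(1.92\cdot10^6n^4)\ge200\epsilon$.

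Let $K'=\operatorname{epi}g$, $x'^0$, $a'$, and $b'$ be given by (7). Split $x\in R^m$ as $(x',x'')$, where $x''$ collects the components indexed by the pairs $(i,j)\notin J$. Define

$$x^0=(x'^0,-e),\qquad a=(a',-e),\qquad b=(b',0).$$

These vectors are computable in polynomial time. Since $x^0\le0$ and $0\in K_n\subseteq R^m_+$, we have $\Pi_{K_n}(x^0)=0$. Lemma 3.2 applies, so every $\epsilon$-M-stationary point has $r<1/20$.

We claim that

$$\Pi_{K_n}(x)=(\Pi_{K'}(x'),0)\qquad\text{if }r<1/10. \tag{15}$$

Let $(z,z_0)=\Pi_{K'}(x')$, and let $\lambda_0,\lambda_1\ge0$ be KKT multipliers of the two quadratic constraints in this projection. By (8), $\|(z,z_0)\|<1/10$ and $\lambda_0+\lambda_1<11/10$. In particular, the bound $z_0\le1$ is inactive. In the full space, each component of $\lambda_0\nabla Q_0+\lambda_1\nabla Q_1$ has absolute value less than $1/5$, whereas each component of $x''$ is less than $-9/10$. The remaining KKT equations therefore hold with positive multipliers for the bounds $u_{ij}\ge0$, $(i,j)\notin J$. This proves (15).

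Near any point with $r<1/10$, the feasible set is thus the product of the graph of $\Pi_{K'}$ and the subspace $\{(x'',y''):y''=0\}$. The objective separates accordingly. If $\mu'$ denotes the residual for the smaller problem, then

$$\mu(x,y)^2=\mu'(x',y')^2+\|x''+e\|^2. \tag{16}$$

If the formula is unsatisfiable, then (16) and Lemmas 3.3(a) and 4.2 give $r\le13\epsilon$ at every $\epsilon$-M-stationary point. The same argument with $\epsilon=0$ shows that no point other than $(x^0,0)$ is M-stationary. A global minimizer exists, so it is this point. This proves (a).

If the formula is satisfiable, then (16) and Lemmas 3.3(b) and 4.2 give $r\ge19\epsilon$ at every $\epsilon$-M-stationary point. This proves (b). Comparing $\|\hat x-x^0\|$ with $16\epsilon$ therefore decides satisfiability. □

**Corollary 4.1.** Consider any condition on feasible points of (3) that holds at every global minimizer and only at M-stationary points. Deciding it for $K=K_n$, rational $a,b$, and a rational feasible point is coNP-hard.

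**Proof.** By Theorem 4.1, the condition holds at $(x^0,0)$ if and only if the formula is unsatisfiable. □

Unless P = NP, the number two in this corollary cannot be reduced. Recall that a feasible point is B-stationary if $\nabla f$ is nonnegative on the tangent cone to $\mathscr F$. This condition holds at local minimizers and implies M-stationarity. The next result is a consequence of known second-order calculus.

**Theorem 4.2.** Let $K$ be defined by linear inequalities and at most one convex quadratic inequality, and suppose that some point satisfies all of them strictly. For rational data, B-stationarity of a rational feasible point of (3) can be decided in polynomial time.

**Proof.** Let $H$ be the Hessian of the quadratic constraint, and let $\lambda^*$ be the largest value of its multiplier among the KKT multipliers of the projection $y=\Pi_K(x)$. If there is no such constraint, take both to be zero. By the Slater condition, $\lambda^*$ is finite, and it is the value of a linear program. Let $D$ be the polyhedral cone of directions tangent to $K$ at $y$ and orthogonal to $x-y$.

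The indicator of $K$ is twice epi-differentiable at $y$ for $x-y$. Its second epi-derivative is the indicator of $D$ plus the maximum of $\lambda v^THv$ over the multipliers (Ref. 17, Theorem 13.14). Since $H$ is positive semidefinite, this maximum is $\lambda^*v^THv$. The tangent cone to $\Gamma$ is the graph of the subdifferential of half that function (Ref. 17, Theorem 13.40), namely,

$$\{(v,\lambda^*Hv+w):v\in D,\ w\in D^\circ,\ v^Tw=0\}.$$

On such a direction, the derivative of $f$ is

$$\bigl[(I+\lambda^*H)(x-a)+y-b\bigr]^Tv+(x-a)^Tw.$$

We may take $v=0$ or $w=0$. Hence B-stationarity holds exactly when the first term is nonnegative on $D$ and $a-x\in D$. Both conditions can be checked by linear programming. □

### 4.2. Fixed Accuracy

Let $\mathscr K_m$ be the class of epigraphs of functions $g:R^{m-1}\to R$ that are $(1/2)$-strongly convex and have a $(3/2)$-Lipschitz gradient.

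**Theorem 4.3.** There are absolute constants $\epsilon_0,c_0>0$ for which the following statements hold for instances of (3) with optimal value at most $1$.

(a) For all large $m$, there are fixed $a,b\in R^m$ with this property. Any randomized method that accesses $K$ only through $\Pi_K$, and returns an $\epsilon_0$-solution with probability at least $2/3$ on every such instance with $K\in\mathscr K_m$, needs at least $2^{c_0m}$ projections in the worst case.

(b) Finding an $\epsilon_0$-solution is NP-hard for sets $K\in\mathscr K_m$ given by programs that evaluate $g$ and $\nabla g$ at rational points, to any number of digits, in polynomial time.

(c) For every nonempty closed convex $K$ and $0<\epsilon<1$, a deterministic method finds an $\epsilon$-solution with at most $(10/\epsilon^2)^m$ projections.

**Proof.** We use the existence of asymptotically good codes (Ref. 18), padded to the required length. There are constants $c_1>0$ and $\theta\in(0,1/12)$ such that, for all large $d$, some code in $\{-1,1\}^d$ encodes at least $c_1d$ bits in polynomial time and can be decoded from $6\theta d$ errors in polynomial time. We take $\theta$ rational and $m=d+2$.

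Write $z=(u,s)\in R^d\times R$. Identify each codeword with the unit vector $w\in R^{d+1}$ obtained by dividing it by $\sqrt d$ and appending a zero. Put

$$D_w=\{z\ne0:w^Tz\ge(1-3\theta)\|z\|\}.$$

A unit vector $z\in D_w$ satisfies $\|z-w\|^2\le6\theta$. Thus the signs of $u$ differ from the codeword in at most $6\theta d$ positions, and decoding them recovers $w$. In particular, the cones $D_w$ are disjoint.

Fix a nondecreasing $C^2$ function $\chi$, piecewise polynomial with rational data, such that $\chi(t)=t-1$ for $t\le3/2$ and $\chi(t)=1$ for $t\ge5/2$. For a set $W$ of codewords, define

$$\psi_W(z)=\begin{cases}s\|z\|\,\chi(\tau_w(z)),&z\in D_w,\ w\in W,\\ s\|z\|,&\text{otherwise},\end{cases}\qquad\tau_w(z)=\frac{1-w^Tz/\|z\|}{\theta}.$$

This function is positively homogeneous of degree two and is $C^2$ away from the origin. On the unit sphere, the first two derivatives of $\|z\|$ and $w^Tz/\|z\|$ have norms bounded independently of $d$. Hence $\nabla\psi_W$ is Lipschitz with a constant independent of $d$ and $W$. For a small absolute rational constant $\gamma>0$, the function

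$$g_W(z)=\|z\|^2/2+\gamma\psi_W(z)$$

therefore has its epigraph $K_W$ in $\mathscr K_m$ and satisfies the assumptions of Section 3.

Let $\ell(z,\nu)=(\nu_{d+1}-s)/400$, and define $a,b,x^0$ by (7). They do not depend on $W$, and $f(x^0,0)\le1$. On the graph $G$ of $\nabla g_W$, we have

$$\ell=\gamma\varphi(z)/400,\qquad\varphi=\partial\psi_W/\partial s.$$

For $z\ne0$ outside the cones $D_w$, $w\in W$, we have $\varphi=\|z\|+s^2/\|z\|$. In particular, $\ell\ge0$ on $G$ if $W$ is empty.

Suppose that $W$ is nonempty. For $z\in D_w$ with $w\in W$,

$$\varphi(z)=\Bigl(\|z\|+\frac{s^2}{\|z\|}\Bigr)\chi(\tau_w)+\frac{s^2\,w^Tz}{\theta\|z\|^2}\,\chi'(\tau_w),$$

and the last term is nonnegative. Thus $\varphi(z)\ge\|z\|/2$ if $\chi(\tau_w)\ge1/2$, and also if $z$ lies outside these cones. At such points $z\ne0$, moving toward the origin decreases $\varphi$ at a rate of at least $1/2$.

If $\chi(\tau_w)<1/2$, then near $z$,

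$$\varphi(z)=\frac1\theta\Bigl[(1-\theta)\Bigl(\|z\|+\frac{s^2}{\|z\|}\Bigr)-w^Tz\Bigr].$$

Its derivative in the direction $w$ is

$$\frac1\theta\Bigl[(1-\theta)\Bigl(1-\frac{s^2}{\|z\|^2}\Bigr)\frac{w^Tz}{\|z\|}-1\Bigr]\le-1.$$

At the origin, we use $\varphi(tw)=-t$ for $t>0$ and $w\in W$. Hence $\varphi$ has slope at least $1/2$ everywhere. The map $z\mapsto(z,\nabla g_W(z))$ is 2-Lipschitz, so $\ell$ has slope at least $\gamma/1600$ everywhere on $G$.

Take $\epsilon_0=\gamma/320000$. By Lemma 3.3, every $\epsilon_0$-solution satisfies

$$\|\hat x-x^0\|\le13\epsilon_0\ \ \text{if }W=\emptyset,\qquad\|\hat x-x^0\|\ge18\epsilon_0\ \ \text{if }W\ne\emptyset. \tag{17}$$

(a) Suppose that a projection onto $K_\emptyset$ returns $(z,z_0)$ with $z\notin D_w$. The functions $g_\emptyset$ and $g_{\{w\}}$ have the same value and gradient at $z$, also when $z=0$. Their epigraphs then have the same normal cone at $(z,z_0)$, so the projection onto $K_{\{w\}}$ gives the same answer.

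Run a method using at most $T$ projections on $K_\emptyset$. Each answer meets at most one cone. Hence some $D_w$ is met with probability at most $T2^{-c_1d}$. Outside this event, the run on $K_{\{w\}}$ with the same random choices is identical. By (17), the method fails on $K_{\{w\}}$ with probability at least $2/3-T2^{-c_1d}$. Thus $T\ge2^{c_1d}/3$, and we may take $c_0=c_1/2$.

(b) Given a formula, choose $d$ proportional to its number of variables, and let $W$ consist of the encodings of its satisfying assignments. To evaluate $g_W$ and $\nabla g_W$ at $z\ne0$, decode the signs of $u$ and check whether the result is a satisfying assignment. If it is, with codeword $w$, use $s\|z\|\chi(\tau_w(z))$ for $\psi_W$. Otherwise use $s\|z\|$. This is correct because $\chi(\tau_w)=1$ outside $D_w$, and it takes polynomial time. By (17), an $\epsilon_0$-solution decides satisfiability.

(c) A global minimizer has $\|x-a\|\le\sqrt2$. This ball has a $\delta$-net, with $\delta=\epsilon^2/3$, of at most $(10/\epsilon^2)^m$ points. The function $x\mapsto\sqrt{2f(x,\Pi_K(x))}$ is $\sqrt2$-Lipschitz. Hence the best point $\hat x$ of the net has an objective value within $2\delta+\delta^2\le\epsilon^2$ of the optimum.

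By Ekeland's principle (Ref. 19), some $w'\in\mathscr F$ within $\epsilon$ of $(\hat x,\Pi_K(\hat x))$ minimizes $f+\epsilon\|\cdot-w'\|$ over $\mathscr F$. The sum rule for limiting subgradients gives $\mu(w')\le\epsilon$. □

At a small fixed accuracy, therefore, exhaustive search for a global minimizer is an optimal way to approach an M-stationary point through projections, up to the constant in the exponent.

## 5. Concluding Remarks

The two conclusions of Ref. 2 considered here behave differently beyond the orthant. The C-stationarity conclusion extends to every closed convex set. On the sets $K_n$, however, no relaxation, penalty, or smoothing method can deliver $\epsilon$-solutions in time polynomial in the input size and $1/\epsilon$ unless P = NP. This is so whatever curvature condition is imposed on its subproblems. Since $K_n$ depends only on $n$, even a relaxation of polynomial size designed separately for each $n$ could succeed only if NP had polynomial-size circuits.

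The degeneracy behind Theorem 4.1 is small. At $y=0$, the two quadratic constraints have the same gradient, and this is the only linear dependence among the active constraints.

Our lower bounds concern cost and do not exclude asymptotic convergence to M-stationary points. They apply to condition (2) for the original problem. They make no assertion about polyhedral sets or about M-stationarity of the KKT reformulation, in which the lower-level multipliers become variables. Theorem 4.2 concerns only the testing of a given point. We do not know whether NP-hardness at a fixed accuracy, with optimal value at most $1$, holds for sets defined by linear and convex quadratic inequalities.

## References

1. Luo, Z. Q., Pang, J. S., and Ralph, D., *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.
2. Lin, G. H., and Fukushima, M., *New Relaxation Method for Mathematical Programs with Complementarity Constraints*, Journal of Optimization Theory and Applications, Vol. 118, pp. 81–116, 2003.
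3. Scholtes, S., *Convergence Properties of a Regularization Scheme for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 11, pp. 918–936, 2001.
4. Kanzow, C., and Schwartz, A., *A New Regularization Method for Mathematical Programs with Complementarity Constraints with Strong Convergence Properties*, SIAM Journal on Optimization, Vol. 23, pp. 770–798, 2013.
5. Ye, J. J., and Ye, X. Y., *Necessary Optimality Conditions for Optimization Problems with Variational Inequality Constraints*, Mathematics of Operations Research, Vol. 22, pp. 977–997, 1997.
6. Outrata, J. V., *Optimality Conditions for a Class of Mathematical Programs with Equilibrium Constraints*, Mathematics of Operations Research, Vol. 24, pp. 627–644, 1999.
7. Gfrerer, H., and Outrata, J. V., *On Computation of Limiting Coderivatives of the Normal-Cone Mapping to Inequality Systems and Their Applications*, Optimization, Vol. 65, pp. 671–700, 2016.
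8. Jia, X., Kanzow, C., Mehlitz, P., and Wachsmuth, G., *An Augmented Lagrangian Method for Optimization Problems with Structured Geometric Constraints*, Mathematical Programming, Vol. 199, pp. 1365–1415, 2023.
9. Bai, X., Zeng, S., and Zhang, J., *Limiting Stationarity of Regularized Gap-Function Reformulations for Bilevel Optimization with Unbounded Multipliers*, arXiv:2607.17772, 2026.
10. Kornowski, G., Padmanabhan, S., Wang, K., Zhang, Z., and Sra, S., *First-Order Methods for Linearly Constrained Bilevel Optimization*, arXiv:2406.12771, 2024.
11. Murty, K. G., and Kabadi, S. N., *Some NP-Complete Problems in Quadratic and Nonlinear Programming*, Mathematical Programming, Vol. 39, pp. 117–129, 1987.
12. Vicente, L., Savard, G., and Júdice, J., *Descent Approaches for Quadratic Bilevel Programming*, Journal of Optimization Theory and Applications, Vol. 81, pp. 379–399, 1994.
13. Ahmadi, A. A., and Zhang, J., *On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope*, Mathematical Programming, Vol. 195, pp. 783–792, 2022.
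14. Tian, L., and So, A. M. C., *Testing Approximate Stationarity Concepts for Piecewise Affine Functions*, Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2025.
15. Kornowski, G., and Shamir, O., *Oracle Complexity in Nonsmooth Nonconvex Optimization*, Journal of Machine Learning Research, Vol. 23, 2022.
16. Rubinstein, A., *Settling the Complexity of Computing Approximate Two-Player Nash Equilibria*, Proceedings of the IEEE Symposium on Foundations of Computer Science, 2016.
17. Rockafellar, R. T., and Wets, R. J. B., *Variational Analysis*, Springer, 1998.
18. Spielman, D. A., *Linear-Time Encodable and Decodable Error-Correcting Codes*, IEEE Transactions on Information Theory, Vol. 42, pp. 1723–1731, 1996.
19. Ekeland, I., *On the Variational Principle*, Journal of Mathematical Analysis and Applications, Vol. 47, pp. 324–353, 1974.
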